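# The Integrality Gap in Bilevel Learning of the Group Lasso Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The groups of the Group Lasso can be learned from several tasks by minimizing a validation error over partitions of the features. In practice, the partitions are replaced by fractional memberships and the solution is rounded. However, it is not known how far apart the two problems are. We determine the worst ratio between their optimal expected excess errors, up to constants, for all well-conditioned designs. With $P$ features, $L$ groups and $T$ tasks, where $P\le T\le e^{\sqrt P}$, this integrality gap is of order $\min\{L,\,P/L+\log T\}$. If the tasks follow a true partition whose groups have at least $m\ge\log T$ features, it is of order $\min\{L^{2/3},\,P/(Lm)\}$. Thus the relaxation is accurate up to a constant for balanced true groups, but for unbalanced ones it can beat every partition, including the true one, by a polynomial factor. Finally, we show that the gap can be infinite for underdetermined Gaussian designs.

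## 1 Introduction

Many regression problems become easier when the features are arranged in groups which enter or leave the model together [7, 9]. Given outputs $y\in\mathbb R^N$ and a design $X\in\mathbb R^{N\times P}$, the Group Lasso [15] computes

$$\hat w\in\operatorname*{argmin}_{x\in\mathbb R^P}\ \frac12\|y-Xx\|^2+\lambda\Omega_\theta(x),\qquad \Omega_\theta(x)=\sum_{l=1}^L\|\theta_l\odot x\|,\tag{1}$$

where $\theta_1,\dots,\theta_L$ are the indicator vectors of a partition of the features.

When the partition is unknown, Frecon, Salzo and Pontil [6] proposed to select it by minimizing the validation error of (1) over many tasks. They relax each row of $\theta$ to a point of the unit simplex, run a gradient method, and threshold the result. In their experiments, the relaxed solution, its rounding and the true partition perform about equally well.

However, their convergence theory concerns the relaxed problem only. A fractional $\theta$ defines an overlapping, weighted norm, which may behave unlike any partition. In this paper we ask how much smaller the relaxed optimum can be than the integer one. Every rounding procedure loses at least this factor in the worst case.

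**Related works.** Venturini et al. [14] point out that relaxing and rounding has no guarantee, and avoid it by means of an exact penalty. A published review of [6] also remarks that the loss due to relaxing is not quantified. We know of no earlier bound on it. A Bayesian approach to learning the structure is given in [13]. Qi and Li [12] match the error bounds of an overlapping Group Lasso by a weighted separable one, under assumptions on the partition into intersections of groups. That partition may have many more than $L$ parts, whereas here $L$ is fixed. The sensitivity of the Group Lasso to unequal group sizes is discussed in [7]. Our risk lower bounds build on the noise barrier and large signal bias of Bellec [1] and on the ideal risk of [5].

**Contributions and outline.** Our main contribution is the exact order of the integrality gap, both for arbitrary tasks and for tasks with a true partition. Section 2 states the results. Section 3 gives risk estimates valid for all fractional structures, which yield the upper bounds. Section 4 constructs matching instances, and Section 5 concludes. The proofs are in the supplementary material.

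**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $x_G$ for $x$ with its entries outside $G$ set to zero. The positive constants $c,C$ may change from line to line and depend only on the number $\kappa$ of Assumption 2.1. We write $a\asymp b$ when $cb\le a\le Cb$.

## 2 Integrality Gap of the Bilevel Problem

### 2.1 Original and Relaxed Problems

We observe $T$ tasks $y_t=X_tw_t+\varepsilon_t$, with $\varepsilon_t\sim\mathcal N(0,\mathrm{Id}_N)$. Other noise levels amount to rescaling the $w_t$. Let $\hat w_t(\theta,\lambda)$ solve (1) for the data $(X_t,y_t)$. We omit the small ridge term which [6] adds for uniqueness, and take the solution of least Euclidean norm if there are several.

**Problem 2.1** (Integer and Relaxed Bilevel Problems). *Let*

$$\Theta=\Big\{\theta\in[0,1]^{P\times L}\ \Big|\ \sum_{l}\theta_l=\mathbb 1_P\Big\},\qquad \Theta_0=\Theta\cap\{0,1\}^{P\times L}.$$

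*With $\mathcal U(\theta,\lambda)=\frac1T\sum_t\mathbb E\|\hat w_t(\theta,\lambda)-w_t\|^2$, find*

$$U_{\rm int}=\inf_{\theta\in\Theta_0,\ \lambda>0}\mathcal U(\theta,\lambda),\qquad U_{\rm rel}=\inf_{\theta\in\Theta,\ \lambda>0}\mathcal U(\theta,\lambda).$$

The expectation is over the noise. For isotropic validation inputs, $\mathcal U$ is proportional to the expected validation error minus its noise floor. The set $\Theta$ is the relaxation used in the experiments of [6, 14], where $\lambda$ is also tuned.

**Definition 2.1** (Integrality Gap). Given $L$ and the designs, $\mathrm{Gap}$ is the smallest $\Gamma\in[1,+\infty]$ such that $U_{\rm int}\le\Gamma\,U_{\rm rel}$ for all $w_1,\dots,w_T$.

**Assumption 2.1.** Each $X_t$ has columns of unit norm, and the eigenvalues of $X_t^\top X_t$ lie in $[1/\kappa,\kappa]$.

This covers orthonormal designs and, with high probability, column-normalized Gaussian designs with $N\ge2P$.

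### 2.2 Arbitrary Tasks

**Theorem 2.1** (Gap for Arbitrary Tasks). *Let $L\le P\le T\le e^{\sqrt P}$. For all designs satisfying Assumption 2.1,*

$$\mathrm{Gap}\asymp\min\Big\{L,\ \frac PL+\log T\Big\}.$$

The gap reaches the order $\sqrt P$ at $L\asymp\sqrt P$ and falls to $\log T$ at $L=P$. The upper bound is achieved by any partition into $L$ groups of nearly equal size. So, measured against $U_{\rm rel}$, no rounding has a better worst-case order than one which ignores the relaxed solution.

### 2.3 Tasks with a True Partition

We call the tasks *$m$-planted* if there is a partition into at most $L$ groups, each with at least $m$ features, such that every $w_t$ has entries of constant magnitude on each group. The synthetic tasks of [6] are of this kind. We define $\mathrm{Gap}_m$ as in Definition 2.1, allowing only $m$-planted tasks.

**Theorem 2.2** (Gap for Planted Tasks). *Let $L\le P\le T$ and let $m$ be a positive integer with $\log T\le m\le P/L$. For all designs satisfying Assumption 2.1,*

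$$\mathrm{Gap}_m\asymp\min\Big\{L^{2/3},\ \frac{P}{Lm}\Big\}.$$

In particular, the gap is bounded when every true group has size at least a constant times $P/L$. Its maximum over $L$ is of order $(P/m)^{2/5}$. On the extremal instances, all near-optimal relaxed solutions are far from integral (Proposition 4.3).

**Remark 2.1.** Suppose that the integer problem may also choose one positive weight per group. Then the planted gap becomes bounded, but the gap for arbitrary tasks remains at least $c\min\{L,P/L\}$ (Section A.5).

### 2.4 Underdetermined Designs

The upper bounds need a condition on the designs.

**Theorem 2.3** (Infinite Gap). *There are absolute constants $c,C>0$ with the following property. Let $L\le P\le T$ and $C(L+P/L)\le N\le cP$, and let each $X_t$ have independent $\mathcal N(0,1/N)$ entries. Then $\mathrm{Gap}=+\infty$ with probability at least $1-e^{-N/32}$.*

For $L\asymp\sqrt P$, the proof gives tasks which one fractional structure recovers from $O(\sqrt P)$ noiseless samples each, while every partition into $L$ groups needs at least $cP$.

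## 3 Risk Estimates

### 3.1 Principle

We first reduce to denoising. Consider one task under Assumption 2.1 and drop the index $t$. Set $\Sigma=X^\top X$, $g=X^\top\varepsilon\sim\mathcal N(0,\Sigma)$, and

$$\tilde w=\operatorname{prox}_{\lambda\Omega_\theta}(w+g),\qquad r(w)=r_{\theta,\lambda}(w)=\mathbb E\|\tilde w-w\|^2 .$$

**Lemma 3.1** (Reduction). *For every realization of the noise, $\|\hat w-w\|\asymp\|\tilde w-w\|$.*

Hence $\mathcal U\asymp\frac1T\sum_tr(w_t)$. Our estimates on $r$ are uniform over the admissible $\Sigma$, which we leave out of the notation.

### 3.2 Fractional Structures

**Lemma 3.2** (Lower Bounds). *Let $\theta\in\Theta$, $\lambda>0$ and $w\in\mathbb R^P$. Then*

(i) *$r(w)\ge cPe^{-\lambda^2}$, and $r(w)\ge P/4$ if $\lambda^2\le P/(4L)$;*

(ii) *$r(w)\ge\frac17\sum_p\min\{w_p^2,1\}$;*

(iii) *$r(w)\ge\frac1{144}\min\big\{\|w\|^2,\ \lambda\|w\|/\sqrt L,\ \lambda^2\big\}$.*

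The middle term of (iii) is the source of the exponent $2/3$. It is attained in Section 4.2, and it is absent for partitions.

### 3.3 Partitions

The second part of the next lemma is a standard type of block thresholding estimate [3].

**Lemma 3.3** (Risk of a Partition).

(i) *If $\theta\in\Theta_0$ has groups $G$, then $r(w)\ge c\sum_G\min\{\|w_G\|^2,\lambda^2+|G|\}$.*

(ii) *Let $\mathcal H$ be a partition of the features into at most $2L$ sets of size at most $\Lambda$. There are $\theta'\in\Theta_0$ and $\lambda'>0$ such that, for all $w$,*

$$r_{\theta',\lambda'}(w)\le C\sum_{H\in\mathcal H}\min\{\|w_H\|^2,\Lambda\}+CLe^{-\Lambda}.$$

## 4 Extremal Instances

### 4.1 Hierarchical Tasks

The first instance is a model with an intercept, main effects, and interactions obeying strong heredity. We use hierarchical groups as in [16, 8], and sets of parents with small intersections in the spirit of [10].

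**Features.** Let $K\le L$ be an integer, and set $d=P/K$ and $M=K+d$. Let $\gamma=2^R$ be the largest power of two not exceeding $\min\{K,d\}$. One feature is the *root*. For $j=1,\dots,R$, layer $j$ consists of $K_j=2\lfloor K/(8j^2)\rfloor$ features called *keys*. The remaining $n$ features are *interactions*, and each has one parent key in every layer.

**Tasks.** A *pattern* $\omega$ declares half of the keys of each layer open and the others closed. Let $S(\omega)$ be the set of interactions whose parents are all open. For a large number $x$, the task of $\omega$ equals $x^3$ at the root, $x^2$ at the open keys, $x$ on $S(\omega)$, and zero elsewhere.

**Memberships.** There is one column for the root and one for each key. Let $a_j^2=2^{1-j}n/K_j$ and $\lambda=C_1\sqrt M$, with $C_1$ a large constant. A key has membership $1/\lambda$ in its own column. An interaction has membership $a_j/\lambda$ in the column of its parent in layer $j$. Every feature puts its remaining mass in the root column.

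**Proposition 4.1** (Hierarchical Instance). *Suppose that $\min\{K,d\}$ exceeds a large absolute constant. One can choose $C_1$, the parents, and $T_0\le P^{2/3}$ such tasks $v_1,\dots,v_{T_0}$, with nonzero entries at least $\sqrt{2P}$, so that $\theta\in\Theta$ and*

(a) *$\mathbb E\operatorname{dist}(g,\lambda\partial\Omega_\theta(v_t))^2\le CM$ for every $t$, and $r(0)\le Ce^{-M}$;*

(b) *every family $\mathcal F$ of disjoint sets covering at least $7P/8$ features satisfies*

$$\frac1{T_0}\sum_{t}\ \sum_{G\in\mathcal F:\ (v_t)_G\ne0}(d+|G|)\ \ge\ \frac P{1280}.$$

### 4.2 Planted Tasks

The second instance uses groups which no task activates. Let $\Gamma=\min\{L^{2/3},P/(Lm)\}$ and suppose that $\Gamma\ge16$. Let $k$ be the largest power of two with $4k^2\le\Gamma$, and set

$$b=\lfloor P/(Lk^2)\rfloor,\qquad d=k^2b,\qquad L'=L-k^3 .$$

**Features.** There are $k^3$ *signal* groups $S_j$ of size $b$, indexed by the points $j$ of $\mathbb F_k^3$, with union $S$. The other features are divided as evenly as possible into $L'$ *idle* groups $I_l$. The largest idle group has size $D$.

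**Tasks.** The task of an affine line $\ell\subset\mathbb F_k^3$ equals $k$ on $\bigcup_{j\in\ell}S_j$ and zero elsewhere. The $T$ tasks cycle through all lines.

**Memberships.** Set

$$\tau=(1+\sqrt{2\kappa})\sqrt b,\qquad\lambda_0=\sqrt D+\sqrt{2\kappa b},\qquad\lambda^2=\lambda_0^2+kb,\qquad\alpha=\frac{1-\tau/\lambda}{L'} .$$

An idle feature belongs entirely to its true group. A signal feature has membership $\tau/\lambda$ in its true group and $\alpha$ in each idle group.

The parameter $\lambda$ lies just above the noise level of the idle groups. Their dual vectors are therefore almost used up by absorbing noise, and little remains to shrink the signal features which share these groups.

**Proposition 4.2** (Planted Instance). *Under the hypotheses of Theorem 2.2, these tasks are $m$-planted, $U_{\rm rel}\le Ckb$, and $U_{\rm int}\ge ck^3b$.*

**Proposition 4.3** (Near-Minimizers Are Fractional). *For these tasks, every $\theta\in\Theta$ and $\lambda>0$ with $\mathcal U(\theta,\lambda)\le A\,U_{\rm rel}$ satisfy*

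$$\frac1{|S|}\sum_{p\in S}\max_l\theta_{p,l}^4\le\frac{CA}{\sqrt\Gamma}.$$

So, for large $\Gamma$, most features that carry signal have only small memberships, although a true partition exists.

## 5 Conclusion

We determined the order of the integrality gap of the simplex relaxation for learning Group Lasso structure. The gap is bounded for balanced true groups of at least logarithmic size, which agrees with the observations of [6]. It can be polynomial for unbalanced groups or hierarchical tasks. Our results concern global optima of the expected error, and the constants are not optimized. We leave open the gap of the nonlinear relaxations also introduced in [6], and the ratio between a thresholded relaxed minimizer and the best partition.

## References

[1] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

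[3] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 1999.

[4] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[5] D. L. Donoho, I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[6] J. Frecon, S. Salzo, M. Pontil. Bilevel learning of the Group Lasso structure. *NeurIPS*, 2018.

[7] J. Huang, T. Zhang. The benefit of group sparsity. *Ann. Statist.* 38, 2010.

[8] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR* 12, 2011.

[9] K. Lounici, M. Pontil, S. van de Geer, A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2011.

[10] N. Nisan, A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.* 49, 1994.

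[11] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16, 2016.

[12] M. Qi, T. Li. The non-overlapping statistical approximation to overlapping group lasso. arXiv:2211.09221.

[13] N. Shervashidze, F. Bach. Learning the structure for structured sparsity. *IEEE Trans. Signal Process.* 63, 2015.

[14] S. Venturini, M. De Santis, J. Patracone, M. Schmidt, F. Rinaldi, S. Salzo. Relax and penalize: a new bilevel approach to mixed-binary hyperparameter optimization. arXiv:2308.10711.

[15] M. Yuan, Y. Lin. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 2006.

[16] P. Zhao, G. Rocha, B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.* 37, 2009.

# Supplementary Material

Section A.1 proves the risk estimates and Section A.2 derives the upper bounds. Sections A.3 and A.4 prove the lower bounds. Section A.5 treats underdetermined designs and weights.

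## A Proofs

### A.1 Risk Estimates

We use three basic facts. First, the rows of $\theta\in\Theta$ are probability vectors, so the triangle and Cauchy–Schwarz inequalities give

$$\|x\|\le\Omega_\theta(x)\le\min\{\sqrt L\|x\|,\|x\|_1\}.\tag{2}$$

Second, each $g_p$ is standard normal, and a 1-Lipschitz function $f$ satisfies $\mathbb P(f(g)>\mathbb Ef(g)+a)\le e^{-a^2/(2\kappa)}$ for $a\ge 0$ [2, Theorem 5.6]. Integrating this bound gives, for $u\ge0$,

$$\mathbb E\Big(f(g)-\sqrt{\mathbb Ef(g)^2}-\sqrt{2\kappa u}\Big)_+^2\le2\kappa e^{-u}.\tag{3}$$

Third, if $z'\in\lambda\partial\Omega_\theta(w')$, then $w'=\operatorname{prox}_{\lambda\Omega_\theta}(w'+z')$. Since the proximity operator is nonexpansive,

$$\|\tilde w-w\|\le2\|w'-w\|+\|g-z'\|.\tag{4}$$

The case $w'=w$ is the bound used in [11].

**Proof of Lemma 3.1.** Let $\hat\Delta=\hat w-w$ and $\Delta=\tilde w-w$. The vectors $g-\Sigma\hat\Delta$ and $g-\Delta$ are subgradients of $\lambda\Omega_\theta$ at $\hat w$ and $\tilde w$. Monotonicity gives $\langle\Delta-\Sigma\hat\Delta,\hat\Delta-\Delta\rangle\ge0$. Hence

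$$\|\Delta\|^2+\kappa^{-1}\|\hat\Delta\|^2\le(1+\kappa)\|\Delta\|\|\hat\Delta\|,$$

which implies both inequalities. □

**Proof of Lemma 3.2.** Write $r=r(w)$, $\Delta=\tilde w-w$ and $z=g-\Delta\in\lambda\partial\Omega_\theta(\tilde w)$.

(i) By (2), $\|z\|\le\lambda\sqrt L$ and $\|z\|_\infty\le\lambda$. The first bound gives $\sqrt r\ge\sqrt P-\lambda\sqrt L$. The second gives

$$r\ge P\,\mathbb P(|g_1|\ge\lambda+1)\ge cPe^{-(\lambda+2)^2/2}\ge cPe^{-\lambda^2}.$$

(ii) The entry $\tilde w_p$ lies between $0$ and $w_p+g_p$. Otherwise, clipping it to that interval would lower the proximal objective. By symmetry, suppose $w_p\ge0$. On the event $g_p\le-1$, which has probability above $1/7$, we have $\tilde w_p\le(w_p-1)_+$. Thus $|\Delta_p|\ge\min\{w_p,1\}$ on this event.

(iii) Let $s=\|w\|$. We may assume $s>12\sqrt r$. Let $B=\{p:|w_p|\ge1\}$. By (ii), $|B|+\|w_{B^c}\|^2\le7r$. So we can fix a realization of $g$ with

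$$\|\Delta\|^2+\|g_B\|^2\le8r,\qquad\text{and hence}\qquad\|z_B\|\le4\sqrt r.\tag{5}$$

Set $x=\tilde w_B$ and $v=\tilde w_{B^c}$. Then $\|v\|\le6\sqrt r$ and $\|x\|\ge s-6\sqrt r\ge s/2$. Whenever $\tilde w_p\ne0$,

$$z_p=\lambda\tilde w_p\sum_l\frac{\theta_{p,l}^2}{\|\theta_l\odot\tilde w\|},\tag{6}$$

where columns with $\theta_l\odot\tilde w=0$ are omitted. By Cauchy–Schwarz and (2),

$$\langle z_B,x\rangle=\lambda\sum_l\frac{\|\theta_l\odot x\|^2}{\|\theta_l\odot\tilde w\|}\ge\frac{\lambda\,\Omega_\theta(x)^2}{\Omega_\theta(x)+\Omega_\theta(v)}\ge\frac{\lambda\|x\|^2}{\|x\|+6\sqrt{Lr}}.$$

With (5), this gives $4\sqrt r\ge\lambda s/(s+12\sqrt{Lr})$. If $s\ge12\sqrt{Lr}$, then $r\ge\lambda^2/64$. Otherwise $r\ge\lambda s/(96\sqrt L)$. □

**Proof of Lemma 3.3.** (i) The risk is a sum over the groups. Apply Lemma 3.2 to a group $G$ alone, with $P=|G|$ and $L=1$. If $\lambda^2\le|G|/4$, its risk is at least $|G|/4\ge(\lambda^2+|G|)/5$. Otherwise $\lambda^2\ge(\lambda^2+|G|)/5$, and its risk is at least $c\min\{\|w_G\|^2,\lambda^2\}$ by Lemma 3.2(iii).

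(ii) Merge the sets of $\mathcal H$ in pairs, leaving at most one unpaired, and take $\lambda'=(1+\sqrt{2\kappa})\sqrt{2\Lambda}$. The error on a resulting group $G$ is $g_G-\Pi(w_G+g_G)$, where $\Pi$ projects onto the ball of radius $\lambda'$. Its norm is at most $\|g_G\|+\lambda'$, and also at most $\|w_G\|+(\|g_G\|-\lambda')_+$. By (3), the risk on $G$ is at most $C\min\{\|w_G\|^2,\Lambda\}+Ce^{-\Lambda}$. We conclude by subadditivity of $\min\{\cdot,\Lambda\}$. □

### A.2 Upper Bounds in Theorems 2.1 and 2.2

Let $\mathcal I=\frac1T\sum_{t,p}\min\{w_{t,p}^2,1\}$. By Lemmas 3.1 and 3.2(ii), $\mathcal I\le CU_{\rm rel}$.

For an integer $\Lambda\ge P/L$, *cutting* a set $G$ means dividing it into $\lceil|G|/\Lambda\rceil$ pieces of size at most $\Lambda$. Cutting at most $L$ disjoint sets produces at most $L+P/\Lambda\le2L$ pieces, as Lemma 3.3(ii) requires. If $w$ has constant magnitude $a$ on $G$, the pieces $H$ of $G$ satisfy

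$$\sum_{H}\min\{\|w_H\|^2,\Lambda\}\le(|G|+\Lambda)\min\{a^2,1\}=\Big(1+\frac\Lambda{|G|}\Big)\sum_{p\in G}\min\{w_p^2,1\}.\tag{7}$$

**The bounds $P/L+\log T$ and $P/(Lm)$.** If all $|w_{t,p}|\le1$, letting $\lambda\to\infty$ gives $U_{\rm int}\le C\mathcal I$. Otherwise $\mathcal I\ge1/T$, and $\Lambda=\lceil P/L+2\log T\rceil$ satisfies $Le^{-\Lambda}\le\mathcal I$.

For arbitrary tasks, apply Lemma 3.3(ii) to a partition into $L$ sets of size at most $\lceil P/L\rceil$, for which no merging is needed. Since $\min\{\|w_H\|^2,\Lambda\}\le\Lambda\sum_{p\in H}\min\{w_p^2,1\}$, we get $U_{\rm int}\le C\Lambda\mathcal I$.

For $m$-planted tasks, cut the true groups. By (7), $U_{\rm int}\le C(1+\Lambda/m)\mathcal I$. Here $\Lambda\le CP/L$, because $\log T\le m\le P/L$.

**The bounds $L$ and $L^{2/3}$.** Fix $\theta\in\Theta$ and $\lambda>0$. Letting the regularization vanish shows that $U_{\rm int}\le CP$. By Lemma 3.2(i), we may therefore assume $\lambda^2>P/(4L)$. Set $\Lambda=\lceil4\lambda^2\rceil$, so that $P/L\le\Lambda\le8\lambda^2$. Lemma 3.2(i) also gives $Le^{-\Lambda}\le C\,\mathcal U(\theta,\lambda)$. For $1\le J\le L$, Lemma 3.2(iii) gives

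$$\min\{\|w\|^2,J\Lambda\}\le8\sqrt{JL}\,\min\Big\{\|w\|^2,\frac{\lambda\|w\|}{\sqrt L},\lambda^2\Big\}\le C\sqrt{JL}\;r_{\theta,\lambda}(w).\tag{8}$$

The left side bounds the contribution of any $J$ sets to the sum in Lemma 3.3(ii). For arbitrary tasks, the balanced partition and $J=L$ give $U_{\rm int}\le CL\,\mathcal U(\theta,\lambda)$.

For planted tasks, pool all true groups of size below $\Lambda L^{-2/3}$ into one set. Then cut the pool and the other true groups. The pool produces at most $\lceil L^{1/3}\rceil$ pieces, so it contributes at most $CL^{2/3}r_{\theta,\lambda}(w_t)$ by (8). The other groups together contribute at most $CL^{2/3}r_{\theta,\lambda}(w_t)$, by (7) and Lemma 3.2(ii). Hence $U_{\rm int}\le CL^{2/3}\,\mathcal U(\theta,\lambda)$. Taking the infimum over $(\theta,\lambda)$ completes both proofs. □

### A.3 Analysis of the Hierarchical Instance

**Proof of Proposition 4.1.** Since $R\le\log_2K$ and $\min\{K,d\}$ is large, we have $K_j\ge K/(8j^2)$, $1+\sum_jK_j\le K$ and $n\ge P/2$. Also $\sum_ja_j\le4\sqrt d\sum_jj2^{-j/2}\le C\sqrt d$. For large $C_1$, every feature thus has membership at least $1/2$ in the root column. After adding zero columns, $\theta\in\Theta$.

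*Step 1: choice of the parents.* Draw all parents uniformly and independently. Fix a pattern $\omega$. For a closed key $i$ in layer $j=j(i)$, let $A_i$ be the set of its children whose parents in layers $1,\dots,j-1$ are open. These sets partition the interactions outside $S(\omega)$. Define

$$F(\omega)=|S(\omega)|+\sum_{i\text{ closed}}\big(\sqrt{|A_i|}-a_{j(i)}\big)^2 .$$

The variable $|A_i|$ is binomial with mean $a_j^2$. So each term of the sum has expectation at most $\operatorname{Var}(|A_i|)/a_j^2\le1$, and $\mathbb EF(\omega)\le P/\gamma+K\le3M$. By Markov's inequality, with probability at least $2/3$ the average of $F$ over all patterns is at most $9M$.

Say that two distinct interactions *conflict* if they share at least three parents. For large $K$, this has probability at most

$$\Big(\sum_jK_j^{-1}\Big)^3\le(8R^3/K)^3\le\frac1{100K^2}.$$

An interaction therefore has at most $d/(100\gamma)$ conflicts in expectation. Let $V$ be the set of interactions with at most $d/\gamma$ conflicts. Two uses of Markov's inequality give $|V|\ge n/2\ge P/4$ with probability at least $49/50$. Fix parents for which both events hold.

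*Step 2: choice of the patterns.* A *test set* is a set of $\gamma$ pairwise nonconflicting interactions. By greedy selection, every subset of $V$ with at least $2d\ge\gamma(1+d/\gamma)$ elements contains a test set.

Let $\omega$ be uniform, and let $Z$ count the elements of a given test set that lie in $S(\omega)$. Then $\mathbb EZ=1$. Two distinct keys of a layer are both open with probability at most $1/4$. So two elements of the test set both lie in $S(\omega)$ with probability at most $4\gamma^{-2}$. This gives $\mathbb EZ^2\le5$, and hence $\mathbb P(Z>0)\ge1/5$.

The event $F(\omega)\le90M$ has probability at least $9/10$. Conditionally on it, $Z>0$ has probability at least $1/10$. Draw $T_0=\lceil201\gamma\log P\rceil$ independent patterns from this conditional law. Since $\gamma\le\sqrt P$ and $P$ is large, $T_0\le P^{2/3}$. By Hoeffding's inequality, the probability that some test set meets fewer than $T_0/20$ of the sets $S(\omega_t)$ is at most $P^\gamma e^{-T_0/200}<1$. Fix patterns for which this does not happen.

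*Step 3: proof of* (b). The family $\mathcal F$ covers at least $P/8$ elements of $V$. Let each $G\in\mathcal F$ with $|G\cap V|\ge2d$ form a bundle by itself. Gather the other sets greedily into bundles holding between $2d$ and $4d$ elements of $V$. Fewer than $2d\le P/16$ of the covered elements are left over.

Each bundle contains a test set, so at least $T_0/20$ tasks are nonzero on it. For each such task, the bundle contributes to the inner sum in (b) at least a quarter of its number of elements of $V$. The average is thus at least $\frac1{20}\cdot\frac14\cdot\frac P{16}$.

*Step 4: proof of* (a). Fix a chosen task $v_t$. The terms of $\lambda\Omega_\theta$ given by the root and the open keys are differentiable at $v_t$. As $x\to\infty$, the sum $\zeta$ of their gradients tends to the vector equal to $\lambda$ at the root, $1$ at the open keys and $0$ elsewhere. Choose $x\ge\sqrt{2P}$ so large that $\|\zeta\|^2\le\lambda^2+K$ for all $t$.

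The term of a closed key $i$ vanishes at $v_t$. Its subdifferential contains every vector supported on $A_i$ with norm at most $a_{j(i)}$. Let $O$ consist of the root, all keys and $S(\omega_t)$. Then

$$\operatorname{dist}(g,\lambda\partial\Omega_\theta(v_t))^2\le2\|\zeta\|^2+2\|g_O\|^2+2\sum_{i\text{ closed}}(\|g_{A_i}\|-a_{j(i)})_+^2 .$$

For any set $A$ and any $a\ge0$, (3) with $u=0$ gives

$$\mathbb E(\|g_A\|-a)_+^2\le2(\sqrt{|A|}-a)^2+4\kappa.\tag{9}$$

So the expected squared distance is at most $C(\lambda^2+K+F(\omega_t))\le CM$.

For the zero task, let $B_i$ be the set of children of a key $i$ in layer 1. This key is closed in half of all patterns, and then $A_i=B_i$. Step 1 therefore gives $\sum_i(\sqrt{|B_i|}-a_1)^2\le18M$.

Let $\mathcal K$ be the set of vectors $z$ supported on the interactions with all $\|z_{B_i}\|\le a_1$, and let $f=\operatorname{dist}(\cdot,\mathcal K)$. By (9), $\mathbb Ef(g)^2\le C_2M$, with $C_2$ independent of $C_1$. Because of the root column, $\lambda\partial\Omega_\theta(0)$ contains the sum of $\mathcal K$ and the ball of radius $\lambda/2$. If $C_1\ge2\sqrt{C_2}+2\sqrt{2\kappa}$, then (4) and (3) give

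$$r(0)\le\mathbb E(f(g)-\lambda/2)_+^2\le2\kappa e^{-M}.\qquad\square$$

**Proof of the lower bound in Theorem 2.1.** Since $\mathrm{Gap}\ge1$, we may assume that $\Gamma=\min\{L,P/L+\log T\}$ is large. Take $K=\lfloor\min\{L,P/\log T\}\rfloor$. Then

$$\max\{P/L,\log T\}\le d\le2\max\{P/L,\log T\}.$$

As $\log T\le\sqrt P$, we have $\Gamma\le\min\{L,2\sqrt P\}$ and $\min\{K,d\}\ge\Gamma/4$.

Use the $T_0$ tasks of Proposition 4.1 and $T-T_0$ zero tasks. The ratio $\pi=T_0/T$ satisfies $e^{-M}\le1/T\le\pi\le T^{-1/3}$. By (a) and (4), $U_{\rm rel}\le C\pi M$.

Now consider any partition and any $\lambda>0$. If $\lambda^2\le d/8$, then $\lambda^2\le P/(4L)$ or $\lambda^2\le\frac14\log T$. In both cases Lemma 3.2(i) gives $\mathcal U\ge cPT^{-1/4}\ge c\pi P$.

If $\lambda^2>d/8$, note that each group with $(v_t)_G\neq0$ has $\|(v_t)_G\|^2\ge2P\ge d+|G|$. Lemma 3.3(i) and (b) then give $\mathcal U\ge c\pi P$ again. Hence $\mathrm{Gap}\ge cP/M\ge c\Gamma$. □

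### A.4 Analysis of the Planted Instance

**Proof of Proposition 4.2.** The definitions give $k\ge2$, $k^3\le L/8$, $b\ge4m$ and $P/(2L)\le d\le P/L$. The average size of an idle group lies in $[P/L,8P/(7L)]$, so $d\le|I_l|\le D\le6d$. In particular, the tasks are $m$-planted. Also $\tau\le\lambda_0<\lambda$, so $\theta\in\Theta$.

There are $k^2(k^2+k+1)\le k^5\le P\le T$ lines. The frequency of each line among the tasks is therefore within a factor two of uniform. Every task has $s^2:=\|w\|^2=k^3b$.

*Step 1: the relaxed value.* Fix the task $w$ of a line $\ell$. We construct a pair $(w',z')$, depending on $g$, for use in (4). Let $z_l$ be the projection of $g_{I_l}$ onto the ball of radius $\lambda_0$, and set

$$\beta_l=\sqrt{\lambda^2-\|z_l\|^2}\ge\sqrt{kb},\qquad w'=w+\sum_{l=1}^{L'}\frac{\alpha s}{\beta_l}z_l .$$

Since $\alpha\le1/L'$, $L'\ge k^3$ and $\lambda^2\le Ck^2b$,

$$\|w'-w\|^2\le\frac{s^2\lambda^2}{L'\,kb}\le\frac{\lambda^2}k\le Ckb.\tag{10}$$

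For the column of $I_l$, we have

$$\theta_l\odot w'=\frac{\alpha s}{\beta_l}\Big(\beta_l\frac ws+z_l\Big),\qquad\Big\|\beta_l\frac ws+z_l\Big\|=\lambda .$$

So the gradient of $\lambda\|\theta_l\odot\cdot\|$ at $w'$ is $\alpha\beta_lw/s+z_l$.

The column of $S_j$ contributes the function $x\mapsto\tau\|x_{S_j}\|$. For $j\in\ell$, let $\zeta_j$ be its gradient at $w'$, which has norm $\tau$. For $j\notin\ell$, let $\zeta_j$ be the projection of $g_{S_j}$ onto the ball of radius $\tau$. This is a subgradient because $w'_{S_j}=0$. Summing over all columns gives $z'\in\lambda\partial\Omega_\theta(w')$ with

$$\|g-z'\|^2\le\frac2{L'}\sum_l\beta_l^2+2\sum_l\|g_{I_l}-z_l\|^2+2\sum_j\|g_{S_j}-\zeta_j\|^2 .$$

In the last two sums, each idle group and each $j\notin\ell$ contributes at most $2\kappa e^{-b}\le2\kappa/L$ in expectation, by (3). Each of the $k$ indices $j\in\ell$ contributes at most $Cb$.

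For the first sum, note that $\lambda^2\le D+Ckb$, because $D\le6k^2b$. Moreover $|I_l|\ge D-1$ and $\operatorname{Var}(\|g_{I_l}\|^2)\le2\kappa D$. Since $\|z_l\|^2\ge\min\{\|g_{I_l}\|^2,|I_l|\}$,

$$\mathbb E\beta_l^2\le\lambda^2-|I_l|+\mathbb E\big|\|g_{I_l}\|^2-|I_l|\big|\le Ckb+\sqrt{2\kappa D}\le Ckb .$$

Thus $\mathbb E\|g-z'\|^2\le Ckb$. Together with (4) and (10), this gives $U_{\rm rel}\le Ckb$.

*Step 2: the integer value.* Consider any partition and any $\lambda>0$. If $\lambda^2\le P/(4L)$, Lemma 3.2(i) gives $\mathcal U\ge cP\ge ck^3b$. Otherwise $\lambda^2\ge d/4$. For a group $G$, let $x_j=|G\cap S_j|/b\in[0,1]$ and

$$Z_G=\frac{\|w_G\|^2}d=\sum_{j\in\ell}x_j,\qquad\mu_G=\frac{|G\cap S|}d .$$

Lemma 3.3(i) gives $r(w)\ge cd\sum_G\min\{Z_G,1+\mu_G\}$.

A uniform line contains a given point with probability $k^{-2}$, and two given points with probability at most $k^{-4}$. Hence $\mathbb E_\ell Z_G=\mu_G$ and $\mathbb E_\ell Z_G^2\le\mu_G(1+\mu_G)$. The inequality $\min\{Z,a\}\ge Z-Z^2/(4a)$ now gives

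$$\mathbb E_\ell\min\{Z_G,1+\mu_G\}\ge\tfrac34\mu_G.$$

Summing over $G$ yields $\mathcal U\ge c|S|=ck^3b$. □

Since $k^2>\Gamma/16$, this proves the lower bound in Theorem 2.2 when $\Gamma\ge16$. For smaller $\Gamma$ it follows from $\mathrm{Gap}_m\ge1$.

**Proof of Proposition 4.3.** Let $\nu_p=\max_l\theta_{p,l}$. Consider a task with support $B$ and risk $r$. We claim that

$$\sum_{p\in B}\nu_p^4\le Cr/k .$$

Since $|B|=kb$, this is clear if $r\ge k^2b$. Otherwise $r<P/4$, so Lemma 3.2(i) gives $\lambda^2\ge k^2b/4$. Fix a realization satisfying (5). Then $\|\tilde w\|\le4s$, and at most $32r/k^2$ features of $B$ have $|\tilde w_p|<k/2$. For the other features of $B$, (6) gives

$$|z_p|\ge\frac{\lambda|\tilde w_p|\nu_p^2}{\|\tilde w\|}\ge\frac{\sqrt k}{16}\,\nu_p^2 .$$

The claim follows from $\|z_B\|^2\le16r$.

Each $p\in S$ lies in the support of at least $T/(2k^2)$ tasks. Averaging the claim over the tasks and using $\mathcal U(\theta,\lambda)\le CAkb$, we obtain $\sum_{p\in S}\nu_p^4\le CAk^2b=CA|S|/k$. □

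### A.5 Underdetermined Designs and Weights

Apply Proposition 4.1 with $K=L$, so that $d=P/L$. In any partition into at most $L$ groups, the groups of size at least $d/8$ cover at least $7P/8$ features. They also satisfy $d+|G|\le9|G|$. Let $W_t$ be the union of the groups on which $v_t$ is nonzero. Then (b) gives

$$\frac1{T_0}\sum_t|W_t|\ge\frac P{11520}.\tag{11}$$

**Proof of Theorem 2.3.** The hypothesis on $N$ forces $\min\{L,P/L\}\ge C/c$, so Proposition 4.1 applies with $K=L$ and $\kappa=1$. Take its tasks, and set $v_t=0$ for $t>T_0$. By scaling, we may keep these tasks fixed and use the noise $\sigma\varepsilon_t$. It suffices to show that, as $\sigma\to0$, $U_{\rm rel}\to0$ while $U_{\rm int}$ stays bounded away from zero.

We use the following consequence of [4, Corollary 3.3 and Proposition 3.6]. Let $\Omega$ be a norm, $v\ne0$, $g$ a standard Gaussian vector, and $X$ a Gaussian design as in the theorem. If $N\ge8\,\mathbb E\operatorname{dist}(g,\lambda\partial\Omega(v))^2+1$ for some $\lambda>0$, then with probability at least $1-e^{-N/16}$, $v$ is the unique minimizer of $\Omega$ on $\{x:Xx=Xv\}$.

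By (a), this uniqueness holds for all our tasks with probability at least $1-Pe^{-N/16}$, the zero tasks being trivial. This probability is at least $1-e^{-N/32}$, because $N\ge2C\sqrt P$.

On this event, solve (1) with regularization parameter $\sigma$. Comparing with the objective value at $v_t$ gives

$$\tfrac12\|y_t-X_t\hat w_t\|^2+\sigma\Omega_\theta(\hat w_t)\le\tfrac{\sigma^2}2\|\varepsilon_t\|^2+\sigma\Omega_\theta(v_t).$$

Thus $\|\hat w_t\|\le\Omega_\theta(\hat w_t)\le\Omega_\theta(v_t)+\sigma\|\varepsilon_t\|^2/2$ and $X_t\hat w_t\to X_tv_t$. Uniqueness implies $\hat w_t\to v_t$, and dominated convergence gives $U_{\rm rel}\to0$.

Now fix a partition. By (11), some $t$ has $|W_t|>N$, provided $c<1/11520$. Let $E\subset\mathbb R^{W_t}$ be the span of the rows of $X_t$ restricted to $W_t$. It is a uniformly distributed proper subspace. So, almost surely, it does not contain the fixed vector $\big((v_t)_G/\|(v_t)_G\|\big)_{G\subset W_t}$.

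On the other hand, let $\hat w$ solve (1) for this partition and the design $X_t$, with any outputs and any $\lambda>0$. If $\hat w$ is nonzero on all groups in $W_t$, the optimality condition places $\big(\hat w_G/\|\hat w_G\|\big)_{G\subset W_t}$ in $E$. Since $E$ is closed, some neighborhood of $v_t$ contains no such solution. There are finitely many partitions, so almost surely $U_{\rm int}$ has a positive lower bound independent of $\sigma$. □

**Proof of Remark 2.1.** Lemma 3.1 holds for any convex penalty, and the proof of Lemma 3.3 treats each group separately.

For arbitrary tasks, we may assume that $\min\{L,P/L\}$ is large. Let the tasks cycle through $v_1,\dots,v_{T_0}$, built with $K=L$. With any weights, the risk of a partition on $v_t$ is at least $c|W_t|$. By (11), the weighted integer value is at least $cP$, while $U_{\rm rel}\le C(L+P/L)$.

For planted tasks, give each true group $G$ the threshold $(1+\sqrt{2\kappa})\sqrt{2|G|}$. Its risk is at most $C\min\{\|w_G\|^2,|G|\}+CT^{-2}$, since $|G|\ge\log T$. The total is at most $C(\mathcal I+1/T)$. If $\mathcal I\ge1/T$, this is at most $CU_{\rm rel}$. Otherwise all $|w_{t,p}|\le1$, and $U_{\rm int}\le CU_{\rm rel}$ as in Section A.2. □
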